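# The price of staying close to the empirical distribution function, with applications to adaptive density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a sample of size $n$ from a bounded density $p_0$ on $[0,1]^d$, we ask how well $p_0$ can be approximated in $L^r$ by a function whose distribution function lies within uniform distance $\Delta$ of the empirical one. For $\Delta$ polynomially between $1/n$ and $1/\sqrt n$, the smallest error is shown to have exact order $(\log n)^\kappa/(n\Delta)$, and $\kappa$ is determined for every $d$ and every $1\le r\le\infty$. On the line, sup-norm loss is more expensive than all the others. For $d\ge2$ it costs no more than $L^2$-loss, and the exceptional loss is $L^1$. The upper bounds come from an exponential inequality. In sup-norm loss they are attained by an adaptive estimator but, when $d\ge2$, by no linear one.

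**Keywords** Empirical distribution function · Exponential inequalities · Plug-in property · Brownian sheet · Adaptive estimation

**Mathematics Subject Classification** Primary: 62G07; Secondary: 60E15, 60G15

## 1 Introduction

Consider an i.i.d. sample $X_1,\dots,X_n$ from a law $P$ with density $p_0$, and let $F_n$ be its empirical distribution function. A good density estimator can have a distribution function within $o(n^{-1/2})$ of $F_n$. Kiefer and Wolfowitz [12] proved this for the maximum likelihood estimator of a monotone density, and it is an instance of the plug-in property of Bickel and Ritov [2]. Giné and Nickl [9] obtained an exponential inequality for this distance for the kernel estimator on the line. For $t$-smooth densities and the sup-norm optimal bandwidth it gives the rate $(\log n/n)^{(t+1)/(2t+1)}$, which they show to be sharp for that estimator. They also observe that for $d\ge2$ the bias of the usual kernels excludes even $o(n^{-1/2})$ at the optimal bandwidths.

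These results concern particular estimators. Our first aim is to find what closeness to $F_n$ costs in itself. Write $F_q$ for the distribution function of an integrable function $q$ on $[0,1]^d$, and put
$$\mathcal E_{n,r}(\Delta)=\inf\{\|q-p_0\|_r:\ \|F_q-F_n\|_\infty<\Delta\}.$$
No estimator within $\Delta$ of $F_n$ has a smaller error, even if it is told $p_0$. Theorem 2 shows that, with probability tending to one,
$$\Delta\cdot\mathcal E_{n,r}(\Delta)\asymp\frac{(\log n)^\kappa}{n},\tag{1}$$
where $\kappa=\kappa(d,r)$ is given throughout by the following table.

| | $r=1$ | $1<r<\infty$ | $r=\infty$ |
|---|---|---|---|
| $d=1$ | $0$ | $0$ | $1$ |
| $d\ge2$ | $d-1$ | $d-\frac12$ | $d-\frac12$ |

The first row is close to known results on the oscillation of the empirical process [21], on kernel smoothing [9], and on taut strings around Brownian motion [16]. Taut strings are used for density estimation in [6]. The second row appears to be new. It shows that the dimension enters only through the logarithm.

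For $d\ge2$ and $r>1$, our lower bound uses the small ball estimate for the Brownian sheet. This is due to Talagrand [22] for $d=2$ and to Bilyk, Neumayer and Ullrich [3] for $d\ge3$; see also [24]. The related entropy numbers are now known in the endpoint norms as well [18]. However, a class with large entropy need not come close to a typical sample path, and our main work lies in the upper bounds for $r=\infty$ and $r=1$. For $r=\infty$ one would expect to lose a factor $\sqrt{\log n}$ relative to $r=2$, and every linear estimator does (Proposition 1). We remove this factor by repeated truncation, in the tradition of [7,17]. The new ingredient is a weighted inequality which makes truncation a strict contraction on typical hyperbolic cross polynomials.

Our second aim is to attain (1) without knowing $p_0$. Theorem 3 corrects an arbitrary pilot estimator so that it lies within $\Delta$ of $F_n$, at the cost (1). It follows that, for $d\ge2$, the smallest distance to $F_n$ compatible with the minimax sup-norm rate over a Hölder ball of order $t$ is
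$$(\log n/n)^{(t+d)/(2t+d)}(\log n)^{d-3/2}.$$

The results have some limitations. We work on a cube, keep $\Delta$ a power of $n$ away from $1/n$ and $1/\sqrt n$, and do not identify constants. As with higher order kernels, our estimators may be negative where $p_0$ is small.

## 2 Basic notation

Let $Q=[0,1]^d$. The norms $\|\cdot\|_r$ and the inner product refer to Lebesgue measure on $Q$, and $r'$ is the exponent conjugate to $r$. Functions are identified with signed measures. We write $\mu g=\int g\,d\mu$ and
$$I\mu(x)=\mu([0,x]),\qquad \|\mu\|_{\mathcal F}=\sup_x|I\mu(x)|,\qquad I^*g(y)=\int_{[y,\mathbf 1]}g .$$
The empirical measure is $P_n$, and $\nu_n=\sqrt n(P_n-P)$. The Brownian sheet is denoted by $W$. Constants $c,C$ may depend on $d$, $r$ and an upper bound for $\|p_0\|_\infty$. Infima over $q$ can be restricted to $q-p_0\in\mathcal S$, the countable set of dyadic step functions with rational values, so they are measurable.

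A dyadic box has *shape* $j\in\mathbb N_0^d$ if its sides have lengths $2^{-j_i}$. Its *level* is $|j|=\sum j_i$. Let $A_j$ denote averaging over the boxes of shape $j$, and let $\nabla_j=\bigotimes_i(A_{j_i}-A_{j_i-1})$, where $A_{-1}=0$. The hyperbolic cross projection is
$$\Pi_l=\sum_{|j|\le l}\nabla_j=\sum_{i=0}^{d-1}(-1)^i\binom{d-1}{i}\sum_{|j|=l-i}A_j .\tag{2}$$
The second equality follows from $\sum\nabla_jz^{|j|}=(1-z)^d\sum A_jz^{|j|}$. Through its kernel $k_l$, the projection also acts on measures.

The function $\nabla_j1_{[0,x]}$ is bounded by one, has $L^1$-norm at most $2^{-|j|}$, and is supported in a dyadic box of level at least $|j|-d$ containing $x$. Hence $e_{x,l}=1_{[0,x]}-\Pi_l1_{[0,x]}$ is supported in at most $Cl^{d-1}$ boxes of level $l$, and
$$\|e_{x,l}\|_2^2\le Cl^{d-1}2^{-l},\qquad\|e_{x,l}\|_\infty\le Cl^{d-1}.\tag{3}$$

The letter $m$ denotes a large integer. We set $\Pi=\Pi_m$, $k=k_m$ and
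$$\delta_m=m^{d/2}2^{-m/2},\qquad h_m=m^{d-\kappa}2^{-m}.$$
The range $V$ of $\Pi$ has dimension $N\asymp m^{d-1}2^m$, and $|k(x,y)|\le k(x,x)=N$. We write $Z$ for a standard Gaussian vector in $V$.

Let $H\supset V$ be the space of functions constant on the dyadic cubes of side $2^{-m}$, and let $\bar f$ be the projection of $f$ on $H$. Then $I\bar f$ is the multilinear interpolant of $If$ on a grid of $(2^m+1)^d$ points. Thus, by (3), a standard Gaussian vector $\zeta$ in any subspace of $H\cap\ker\Pi_{m-3}$ satisfies
$$E\|\zeta\|_{\mathcal F}\le C\delta_m.\tag{4}$$

## 3 An exponential inequality for the best approximation of the empirical distribution function

We combine the two distances into
$$K_{n,r}(h)=\inf_q\{\|F_q-F_n\|_\infty+h\|q-p_0\|_r\}.$$
On the line, $h$ plays the part of the bandwidth in [9].

**Theorem 1** *Let $p_0$ be a bounded density on $Q$ and let $1\le r\le\infty$. There are positive constants $h_0,L,\Lambda_0$, depending only on $d$, $r$ and a bound for $\|p_0\|_\infty$, with the following property. If $n\ge3$, $(\log n)^{d+1}/n\le h\le h_0$ and $\lambda\ge\Lambda_0\sqrt{h(\log(1/h))^\kappa}$, then*
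$$\Pr\big(\sqrt n\,K_{n,r}(h)>\lambda\big)\le2\exp\{-L\min(h^{-1}\lambda^2,\sqrt n\lambda)\}.$$
*If $\kappa=0$, the term $h^{-1}\lambda^2$ may be multiplied by $\log(1/h)$.*

*Proof* Choose $m$ with $h_m\le h\le2h_m$. Since $0\le d-\kappa\le1$,
$$m\asymp\log(1/h),\qquad\delta_m^2\asymp h(\log(1/h))^\kappa,\qquad m^d2^m\le Cn.\tag{5}$$
Consider the seminorm
$$\mathcal K(\mu)=\min_{f\in H}\{\|\mu-f\|_{\mathcal F}+h_m\|f\|_r\}.$$
Taking $q=p_0+f/\sqrt n$ shows that $\sqrt nK_{n,r}(h)\le2\mathcal K(\nu_n)$. The central estimate is the following.

**Lemma 1** *We have $E\mathcal K(Z)\le C\delta_m$.*

*Proof* We treat $r=\infty$ here, which also covers $d\ge2$, $1<r<\infty$. The remaining cases are in Sect. 5.3. Put $M=\delta_m/h_m$, and note that
$$M\asymp\sqrt N+\sqrt{m2^m}.\tag{6}$$
The second term has larger order than the first only when $d=1$.

(a) *A weighted inequality.* On $H$, the operator $\mathcal Mf=\max_jA_j|f|$ has $L^2$-norm at most $2^d$, by Doob's inequality in each variable. Following Rubio de Francia [20], set
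$$\mathcal Rf=\sum_{i\ge0}2^{-(d+1)i}\mathcal M^i|f|.$$
This operator is sublinear, and
$$|f|\le\mathcal Rf,\qquad \|\mathcal Rf\|_2\le2\|f\|_2,\qquad \mathcal M\mathcal Rf\le2^{d+1}\mathcal Rf .$$
Define the norm
$$[f]=\max_R\ 2^m\int_R\mathcal Rf,$$
where $R$ runs over the dyadic boxes of level $m$.

For $f\ne0$, the weight $w=\mathcal Rf$ satisfies the hypothesis of (13) in each variable separately, with constant $2^{d+1}$. Apply (13) successively in the $d$ variables. For $g\in V$ this gives
$$\int g^2|f|\le\int g^2w\le C\sum_{|j|\le m}\int(\nabla_jg)^2w\le C[f]\,\|g\|_2^2.\tag{7}$$
The last step holds because $\nabla_jg$ is constant on boxes of shape $j$, and each such box is a disjoint union of boxes of level $m$.

(b) *The size of $[Z]$.* Flipping prescribed binary digits of the coordinates commutes with every $A_j$. It therefore commutes with $\mathcal R$ and preserves the law of $Z$. These maps act transitively on the cubes of side $2^{-m}$. Hence $E\mathcal RZ(x)$ does not depend on $x$, and it is at most $2E\|Z\|_2\le2\sqrt N$.

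Each of the at most $(m+1)^{d-1}2^m$ averages defining $[Z]$ is a $2^{1+m/2}$-Lipschitz function of $Z$. Gaussian concentration and (6) give a constant $C_1$ such that
$$\Pr([Z]>C_1M)\le2^{-3m}.$$
Let $Y$ be the point nearest to $Z$ in the symmetric convex set $\mathcal B=\{f\in V:[f]\le C_1M\}$. Then $Y$ is an odd, 1-Lipschitz function of $Z$, and
$$E\|Z-Y\|_2\le\sqrt N\,2^{-3m/2}\le C\delta_m.$$

(c) *Truncation.* Let $S(f)=\operatorname{sign}(f)(|f|-b)_+$. The difference $S(f)-S(f')$ is bounded in modulus by $|f-f'|$ and vanishes where $|f|+|f'|\le b$. For $f,f'\in\mathcal B$ and a unit vector $g\in V$, inequality (7) yields
$$\langle g,S(f)-S(f')\rangle^2\le\|f-f'\|_2^2\int g^2\,\frac{|f|+|f'|}b\le\frac{CM}b\|f-f'\|_2^2 .$$
Take $b$ to be a large constant multiple of $M$. Then $\Pi S$ is $1/\pi$-Lipschitz on $\mathcal B$. Now write
$$Z=(Z-Y)+(Y-S(Y))+(1-\Pi)S(Y)+\Pi S(Y)$$
and bound $E\mathcal K$ term by term.

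The first term contributes at most $C\delta_m$, by (b). The second is an element of $H$ bounded by $b$, so it contributes at most $h_mb\le C\delta_m$. The third is an odd, 1-Lipschitz function of $Z$ with values in $H\cap\ker\Pi$. By (12) and (4), it contributes at most $C\delta_m$. The fourth is an odd, $1/\pi$-Lipschitz function of $Z$ with values in $V$, so (12) bounds its contribution by $\frac12E\mathcal K(Z)$. Thus
$$E\mathcal K(Z)\le C\delta_m+\tfrac12E\mathcal K(Z),$$
and the lemma follows. □

By Lemma 1, (5) and Lemma 3 in the Appendix,
$$E\mathcal K(\nu_n)\le E\|\nu_n-\Pi\nu_n\|_{\mathcal F}+E\mathcal K(\Pi\nu_n)\le C\delta_m.\tag{8}$$

It remains to write $\mathcal K(\nu_n)$ as the supremum of an empirical process. Let $\mathcal C$ be the set of finite sums $\sum a_i1_{[0,x_i]}$ with rational $a_i,x_i$ and $\sum|a_i|\le1$. The closure $\mathcal C_\mu$ of $\{(\mu g,\bar g):g\in\mathcal C\}$ in $\mathbb R\times H$ is compact and convex, and
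$$\mathcal K(\mu)=\min_{f\in H}\max\{s-\langle f,y-z\rangle:(s,y)\in\mathcal C_\mu,\ z\in H,\ \|z\|_{r'}\le h_m\}.$$
Exchanging the minimum and the maximum forces $y=z$. The closure can then be removed by shrinking $g$ slightly, so
$$\mathcal K(\mu)=\sup\{\mu g:\ g\in\mathcal C,\ \|\bar g\|_{r'}\le h_m\}.$$
The functions in this countable class satisfy $|g|\le1$ and
$$\|g\|_2^2=\|\bar g\|_2^2+\|g-\bar g\|_2^2\le h_m^{\min(r',2)}+d2^{-m}.$$
The right side is at most $Ch$, and at most $Ch/m$ if $\kappa=0$. Moreover $\delta_m/\sqrt n\le C2^{-m}$ by (5). The theorem now follows from (8) and Talagrand's inequality (11), with $x$ equal to the asserted exponent, $L$ small and $\Lambda_0$ large. □

We turn to the consequences of Theorem 1 and to its sharpness.

**1. The exact price of closeness.** The next theorem is the precise form of (1). Its lower bound holds at each fixed density.

**Theorem 2** *Let $p_0$ be a bounded density on $Q$, let $1\le r\le\infty$ and $a>0$, and suppose that $n^{-1+a}\le\Delta_n\le n^{-1/2-a}$.*

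*(i) There are $C$ and $n_0$, depending only on $d,r,a$ and a bound for $\|p_0\|_\infty$, such that for $n\ge n_0$*
$$\Pr\Big(\mathcal E_{n,r}(\Delta_n)>C\frac{(\log n)^\kappa}{n\Delta_n}\Big)\le n^{-2}.$$

*(ii) If $p_0$ is bounded away from zero on some cube, then for some $c>0$*
$$\Pr\Big(\mathcal E_{n,r}(\Delta_n)<c\,\frac{(\log n)^\kappa}{n\Delta_n}\Big)\to0.$$

*Proof* For (i), apply Theorem 1 with $\lambda=\sqrt n\Delta_n/2$ and $h=n\Delta_n^2/(C(\log n)^\kappa)$. Either $\kappa\ge1$ or $\kappa=0$, and in both cases the probability bound is at most $n^{-2}$ for large $C$ and $n$. Outside the exceptional event, some $q$ satisfies $\|F_q-F_n\|_\infty<\Delta_n$ and $\|q-p_0\|_r<\Delta_n/h$.

For (ii) we need a Gaussian statement.

**Lemma 2** *For every $B\ge1$ there is $c_0>0$ such that, for all small $\eta$ and all bounded Borel functions $G$,*
$$\Pr\Big(\inf_{\|f\|_r\le M_0}\|W+G-If\|_\infty<B\eta\Big)\le\eta^2,\qquad M_0=c_0\eta^{-1}(\log(1/\eta))^\kappa .$$

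*Proof* Let $d\ge2$ and $r>1$; the other cases are in Sect. 5.4. We may assume $r\le2$, and we count as Kuelbs and Li [13] do. By (15), the set $\{If:\|f\|_r\le M_0\}$ is covered by
$$\exp\{Cc_0\eta^{-2}(\log(1/\eta))^{2d-1}\}$$
balls of radius $\eta$. By Anderson's inequality and (14), $W+G$ falls in a given ball of radius $(B+1)\eta$ with probability at most $\exp\{-c_B\eta^{-2}(\log(1/\eta))^{2d-1}\}$. It suffices to take $c_0$ small. □

We transfer the lemma to the sample by working on slabs small enough for a crude strong approximation to suffice. Constants may now depend on $p_0$ and $a$. Write $P=\omega U+(1-\omega)P'$, where $U$ is uniform on a cube $Q_0$ and $0<\omega<1$, and generate the sample from this mixture. Put
$$\eta=n^{-a/(2d+2)},\qquad\bar n=(n\Delta_n/\eta)^2,\qquad J=\lfloor\omega n/\bar n\rfloor .$$
For large $n$ we have $2n^{2a}\le\bar n\le n^{1-a}$.

Cut $Q_0$ into $J$ congruent slabs along the first coordinate. Let $\theta_j$ be the coordinatewise increasing affine map of $Q$ onto the $j$th slab, and let $n_j$ count the $U$-points in that slab. By Chernoff's bound, all the $n_j$ lie in $[\bar n/2,2\bar n]$ with probability tending to one. Condition on such values and on the $P'$-points. After rescaling, the $U$-points in slab $j$ define a uniform empirical process $\alpha_j$ of sample size $n_j$. For every $q$,
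$$n(P_n-q)\big(\theta_j([0,x])\big)=\sqrt{n_j}\,(\alpha_j+G_j-If_j)(x),\qquad f_j=\frac{n|Q_0|}{J\sqrt{n_j}}\,(q-p_0)\circ\theta_j,$$
where $G_j$ is fixed by the conditioning and does not depend on $q$.

Suppose the event in (ii) occurs, and let $q$ witness it. The left side above is at most $2^dn\Delta_n=2^d\eta\sqrt{\bar n}$ in modulus. For at least half of the indices $j$ we also have
$$\|f_j\|_r\le C\sqrt{\bar n}\,\|q-p_0\|_r\le Cc\,\eta^{-1}(\log n)^\kappa\le M_0,$$
provided $c$ is small. So at least half of the events
$$\mathcal A_j=\Big\{\inf_{\|f\|_r\le M_0}\|\alpha_j+G_j-If\|_\infty\le2^{d+1}\eta\Big\}$$
occur.

Since $n_j\ge n^{2a}$, (16) couples $\alpha_j$ to within $\eta$ of a tied-down sheet $W^0$, except with probability $o(1)$, uniformly in $j$. Furthermore, $W=W^0+g\prod x_i$ with $g$ an independent standard normal variable, and $\Pr(|g|\le\eta)\ge\eta/2$. Lemma 2 with $B=2^{d+1}+3$ thus bounds the conditional probability of each $\mathcal A_j$ by $2\eta+o(1)$. Markov's inequality for $\sum_j1_{\mathcal A_j}$ completes the proof. □

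*Remark 1 (Proper densities.)* Replacing $q$ by $q+1-\int q$ at most doubles its distance to $F_n$ and adds at most $\Delta_n$ to its error. Theorem 2 therefore remains true under the constraint $\int q=1$. If $p_0$ is bounded away from zero on $Q$, the functions obtained for $r=\infty$ are also positive for large $n$.

**2. Linear estimators.** Call an estimator linear if it has the form $\hat p=n^{-1}\sum_i\Gamma(\cdot,X_i)$, with $\Gamma$ bounded, measurable and allowed to depend on $n$. This includes all bounded kernel and projection estimators with deterministic tuning. For $d\ge2$, none of them reaches the exponent $\kappa(d,\infty)=d-\frac12$.

**Proposition 1** *Suppose $p_0$ equals a positive constant on a cube $Q_0$. There are $c,h_0>0$, depending on $p_0$, such that for large $n$, all $(\log n)^{d+1}/n\le h\le h_0$ and every linear estimator,*
$$\big(E\|F_{\hat p}-F_n\|_\infty^2\big)^{1/2}+h\big(E\|\hat p-p_0\|_\infty^2\big)^{1/2}\ge c\sqrt{h(\log(1/h))^d/n}.\tag{9}$$

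*Proof* For $j\in\mathbb N^d$, transplant the functions $\prod(-\sqrt2\cos2\pi j_ix_i)$ and $\prod\sqrt2\sin2\pi j_ix_i$ affinely to $Q_0$ and extend them by zero. Call the results $a_j$ and $b_j$. Then $Pb_j=0$ and $I^*a_j=\lambda_jb_j$, where $\lambda_j=|Q_0|\prod(2\pi j_i)^{-1}$. Sums below run over the $s\asymp h^{-1}(\log(1/h))^{d-1}$ indices with $\lambda_j\ge h$.

Let $u=\sqrt n(\hat p-p_0)$ and $v=\sqrt n(F_n-F_{\hat p})$. Then
$$\langle v,a_j\rangle=\lambda_j(\nu_nb_j-\langle u,b_j\rangle).$$
Multiply by $(h/\lambda_j)\nu_nb_j$, sum, and take expectations. This gives
$$P(Q_0)\,hs=E\langle v,Y_1\rangle+hE\langle u,Y_2\rangle,\tag{10}$$
where $Y_i(x)=\nu_ng_i(x,\cdot)$, with $g_1=\sum(h/\lambda_j)a_j\otimes b_j$ and $g_2=\sum b_j\otimes b_j$.

We use the second moment bound for a mixture of likelihood ratios, familiar from testing theory. Put $\beta^2=(\log s)/(2^ds)$ and
$$w_i(x)=\prod_{l=1}^n\big(1+\beta g_i(x,X_l)/\sqrt n\big).$$
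These functions are nonnegative for large $n$, since $|g_i|\le2^ds$ and $s\log s=o(n)$. The covariance $\rho$ of $Y_i$ satisfies $|\rho|\le2^ds$, $\iint\rho=0$ and $\iint\rho^2\le s$. As $e^y\le1+y+y^2s/(\log s)^2$ for $|y|\le\log s$, we get
$$E\|w_i\|_1^2=\iint(1+\beta^2\rho/n)^n\le\iint e^{\beta^2\rho}\le2.$$
The variable $w_i(x)-1-\beta Y_i(x)$ is orthogonal to every sum of functions of single observations. By linearity, $u(x)$ and $v(x)$ are such sums. We may therefore replace $Y_i$ by $(w_i-1)/\beta$ in (10), and obtain
$$P(Q_0)\,\beta hs\le3(E\|v\|_\infty^2)^{1/2}+3h(E\|u\|_\infty^2)^{1/2}.$$
This is (9). □

In particular, suppose a linear estimator has root mean square sup-norm error at most $\varepsilon_n\in[n^{-1/2+a},n^{-a}]$. Optimizing over $h$ shows that its root mean square distance to $F_n$ is at least $c(\log n)^d/(n\varepsilon_n)$.

## 4 Adaptive estimation within a prescribed distance of the empirical distribution function

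Giné and Nickl [9] confine Lepski's method to kernel estimators in a small ball around $F_n$. We keep the ball, but move a pilot estimator into it.

Let $\tilde p_n$ be any estimator with values in the bounded functions on $Q$, and let $\Delta_n$ be as in Theorem 2. Consider those $f\in\mathcal S$ for which $\|F_{\tilde p_n+f}-F_n\|_\infty<\Delta_n$. If there are none, set $\hat F_n=F_n$. Otherwise take the first one, in a fixed enumeration, whose $L^r$-norm is within $1/n$ of the infimum, and set $\hat p_n=\tilde p_n+f$ and $\hat F_n=F_{\hat p_n}$.

Let $\Sigma(t,D)$ be the set of densities on $\mathbb R^d$ that vanish outside $Q$ and have Hölder norm of order $t$ at most $D$. For large $D$, the minimax sup-norm rate on this class is $(\log n/n)^{t/(2t+d)}$ [11]. Given $T$, the estimator of Lepski [15] attains this rate simultaneously for all $0<t\le T$ and all $D$.

**Theorem 3** *For every law $P$ on $Q$, with distribution function $F$, the process $\sqrt n(\hat F_n-F)$ converges in law in $\ell^\infty(Q)$ to the $P$-Brownian bridge.*

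*If $P$ has a density $p_0\le D$, then for $n\ge n_0$, with probability at least $1-n^{-2}$, the estimator $\hat p_n$ exists and*
$$\|\hat p_n-p_0\|_r\le2\|\tilde p_n-p_0\|_r+C\frac{(\log n)^\kappa}{n\Delta_n}.$$
*Here $C$ and $n_0$ depend only on $d,r,a,D$.*

*If $r=\infty$ and $\tilde p_n$ is the estimator of [15], then for every $0<t\le T$, uniformly over $\Sigma(t,D)$,*
$$\|\hat p_n-p_0\|_\infty=O_P\Big(\Big(\frac{\log n}n\Big)^{t/(2t+d)}+\frac{(\log n)^\kappa}{n\Delta_n}\Big).$$
*For large $D$, no estimator that is within $\Delta_n$ of $F_n$ with probability tending to one has a faster rate on $\Sigma(t,D)$.*

*Proof* By construction $\|\hat F_n-F_n\|_\infty<\Delta_n=o(n^{-1/2})$, so the first claim follows from Donsker's theorem.

Suppose $q$ satisfies $\|F_q-F_n\|_\infty<\Delta_n$. The dyadic averages of $q-\tilde p_n$ converge to it in $\|\cdot\|_{\mathcal F}$ and have no larger $L^r$-norm. Approximating them by elements of $\mathcal S$ shows that $\hat p_n$ exists and that
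$$\|\hat p_n-\tilde p_n\|_r\le\|q-\tilde p_n\|_r+1/n.$$
Taking the infimum over $q$,
$$\|\hat p_n-p_0\|_r\le2\|\tilde p_n-p_0\|_r+\mathcal E_{n,r}(\Delta_n)+1/n,$$
and Theorem 2(i) gives both upper bounds. The first term of the last rate is necessary by the minimax bound. The second is necessary by Theorem 2(ii), applied to any one element of $\Sigma(t,D)$. □

*Remark 2 (Optimal Kiefer–Wolfowitz rates.)* The two terms balance at
$$\Delta_n^*(t)=(\log n/n)^{(t+d)/(2t+d)}(\log n)^{\kappa-1}.$$
For $d=1$ this is the rate in [9], which is therefore optimal among all estimators with the minimax sup-norm rate. The choice $\Delta_n=\Delta_n^*(T)$ makes $\hat p_n$ adaptive over $(0,T]$. By Theorem 2(ii), no adaptive estimator achieves a smaller order of distance at any density in $\Sigma(T,D)$.

*Remark 3 (Mean square errors.)* The gap in Proposition 1 is not caused by the use of second moments. Let $q$ minimize $\|F_q-F_n\|_\infty+h\|q-\tilde p_n\|_\infty$ to within $1/n$. Then
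$$\|F_q-F_n\|_\infty+h\|q-p_0\|_\infty\le K_{n,\infty}(h)+2h\|\tilde p_n-p_0\|_\infty+1/n,$$
and integrating Theorem 1 gives $EK_{n,\infty}(h)^2\le Ch(\log(1/h))^\kappa/n$.

## 5 Appendix: Inequalities

### 5.1 Results from the literature

Symmetrization, Gaussian concentration and the inequalities of Anderson and Sudakov are used in their standard forms; see [14].

For a countable class $\mathcal G$ of functions bounded by one, put $Y=\sup_{\mathcal G}|\nu_ng|$ and $\sigma^2=\sup_{\mathcal G}Pg^2$. Talagrand's inequality, in Bousquet's form [4], gives
$$\Pr\Big(Y\ge EY+\sqrt{2x(\sigma^2+4EY/\sqrt n)}+\frac{2x}{3\sqrt n}\Big)\le2e^{-x}.\tag{11}$$

Let $\xi_1,\xi_2$ be standard Gaussian vectors in Euclidean spaces $H_1,H_2$, and let $\Phi:H_1\to H_2$ be odd and $L$-Lipschitz. Then every seminorm on $H_2$ satisfies
$$E\|\Phi(\xi_1)\|\le\tfrac\pi2L\,E\|\xi_2\|.\tag{12}$$
Indeed, the Maurey–Pisier inequality [19, Theorem 2.2] bounds the left side by $\frac\pi2E\|\Phi'(\xi_1)\xi_1'\|$, with $\xi_1'$ an independent copy of $\xi_1$. Given $\xi_1$, the vector $\Phi'(\xi_1)\xi_1'$ is Gaussian with covariance at most $L^2$ times the identity.

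Suppose a weight $w$ on $[0,1]$ satisfies $\int_Jw\int_Jw^{-1}\le A|J|^2$ for all dyadic intervals $J$. Then the involutions $\sum\pm\nabla_j$ are bounded on $L^2(w)$ by a constant depending only on $A$ [25]. Averaging over the signs gives
$$\int g^2w\le C_A\sum_{j\ge0}\int(\nabla_jg)^2w.\tag{13}$$

For $d\ge2$, $1<r<\infty$ and small $\eta$,
$$-\log\Pr(\|W\|_\infty\le\eta)\ge c\eta^{-2}(\log(1/\eta))^{2d-1},\tag{14}$$
$$\log\mathcal N\big(\{If:\|f\|_r\le1\},\|\cdot\|_\infty,\eta\big)\le C\eta^{-1}(\log(1/\eta))^{d-1/2},\tag{15}$$
where $\mathcal N$ denotes the covering number. See Theorems 1.1 and 1.2 in [3]; the bound (15) is due to [1,8].

Finally, Csörgő and Révész [5] approximate the uniform empirical process $\alpha^{(l)}$ of sample size $l$ on $Q$ by tied-down sheets $W_l^0$, at the almost sure rate $l^{-1/(2d+2)}(\log l)^{3/2}$. We use only that
$$\Pr\big(\|\alpha^{(l)}-W^0_l\|_\infty>l^{-1/(4d+4)}\big)\to0.\tag{16}$$

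### 5.2 Comparison of the empirical process with a Gaussian vector

**Lemma 3** *Let $p_0$ be bounded and $m^d2^m\le Cn$. Then $E\|\nu_n-\Pi\nu_n\|_{\mathcal F}\le C'\delta_m$, and $E\|\Pi\nu_n\|\le C'E\|Z\|$ for every seminorm on $V$.*

*Proof* Suppose a centered class is bounded by $U$, has variances at most $\sigma^2\le U^2$, and has uniform $L^2$ covering numbers at most $(AU/\tau)^v$. Proposition 3 in [9], whose proof is valid on any sample space, bounds the expected supremum of $|\nu_n|$ over the class by
$$C_v\big(\sigma\sqrt{\log(5AU/\sigma)}+Un^{-1/2}\log(5AU/\sigma)\big).$$
Now $\|\nu_n-\Pi\nu_n\|_{\mathcal F}=\sup_x|\nu_ne_{x,m}|$. The boxes form a VC class, and $x\mapsto\Pi1_{[0,x]}$ is $dN$-Lipschitz in the sup-norm. So we can take $A=CN$ and, by (3), $U=Cm^{d-1}$ and $\sigma^2=Cm^{d-1}2^{-m}$. The bound becomes $C(\delta_m+m^d/\sqrt n)\le C'\delta_m$.

For the second claim, symmetrization with independent standard normal variables $g_i$ gives
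$$E\|\Pi\nu_n\|\le\sqrt{2\pi}\,E\Big\|n^{-1/2}\sum g_ik(\cdot,X_i)\Big\|\le\sqrt{2\pi}\,E\|\Sigma_n\|_{\rm op}^{1/2}\,E\|Z\|,$$
where $\Sigma_n=n^{-1}\sum k(\cdot,X_i)\otimes k(\cdot,X_i)$ is the conditional covariance. Its summands are positive and have norm $N/n$, and $\|E\Sigma_n\|_{\rm op}\le\|p_0\|_\infty$. The matrix Chernoff inequality [23, Theorem 5.1.1] yields
$$E\|\Sigma_n\|_{\rm op}\le(e-1)\|p_0\|_\infty+(N\log N)/n\le C'.\qquad\square$$

### 5.3 The remaining cases of Lemma 1

**The case $d=1$, $r<\infty$.** Here $h_m=\delta_m^2$, and we can take $IZ$ to be the grid interpolant of a Brownian motion $W$. Interpolate $W$ linearly at the successive times at which it has moved by $\delta_m$, and let $f$ be the slope. Then $\|Z-\bar f\|_{\mathcal F}\le\|W-If\|_\infty\le2\delta_m$. The time increments are i.i.d. copies of $\delta_m^2\tau$, where $\tau$ has all negative moments. The expected number of them needed to pass time one is $O(\delta_m^{-2})$. Wald's identity gives $E\|f\|_r^r\le C\delta_m^{-r}$, as required.

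**The case $d\ge3$, $r=1$.** Since $h_m\sqrt{N/m}\asymp\delta_m$, the next lemma suffices. The weight $w$ and the counting of pairs in its proof are adapted from [3]. A related odd test function appears in [24].

**Lemma 4** *For $d\ge3$ there is a random $f\in H$ with $\|Z-f\|_{\mathcal F}\le C2^{-m/2}$ and $E\|f\|_1\le C\sqrt{N/m}$.*

*Proof* Put $\ell=\lceil10d\log_2m\rceil$ and $\Pi'=\Pi_{m+\ell}$. Define $\tau=\tau(x,y)$ so that the smallest dyadic box containing $x$ and $y$ has level $m-d+\tau$. The pairs with a given $\tau\ge1$ have measure at most $C(m\tau)^{d-1}2^{-m-\tau}$. Each such pair lies in at most $\tau^{d-1}$ boxes of any one level exceeding $m-d$. By (2),
$$|k|\le C2^m\tau_+^{d-1},\qquad|k_{m+\ell}|\le C2^{m+\ell}\tau^{d-1}1_{\{\tau>\ell\}}.$$
Let $\beta^2=\gamma m/N$. Using $|k|\le N$ when $\tau>m$, we can fix $\gamma>0$ so small that, for $\tau\ge1$,
$$\beta^2|k|\le Cm^{2-d}\tau^{d-1},\qquad e^{\beta^2|k|}\le2^{\tau/(20d)}.$$
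Define
$$f_0=\beta^{-1}e^{-\beta^2N/2}\sinh(\beta Z),\qquad w=e^{-\beta^2N/2}\cosh(\beta Z).$$
Then $|f_0|\le w/\beta$, $Ew(x)=1$ and $Ew(x)w(y)=\cosh(\beta^2k(x,y))$. The covariance of $f_0-Z$ is $\beta^{-2}\sinh(\beta^2k)-k$. Since $|\sinh u-u|\le|u|^3e^{|u|}$ and $d\ge3$,
$$\beta^2E\|\Pi'(f_0-Z)\|_2^2\le Cm^{5-2d}\sum_{\tau>\ell}\tau^{5d}2^{\ell-\tau+\tau/(20d)}\le Cm^{5-2d}\ell^{5d}\sqrt m\le C.$$

Let $\theta=m^{-3d}2^{-m}$, and let $\Omega$ be the union of the boxes $R$ of level $m+\ell$ with $\int_Rw>\theta$. Summing over all boxes of that level,
$$E\int_\Omega w\le\theta^{-1}\sum_RE\Big(\int_Rw\Big)^2\le Cm^{4d}\sum_{\tau>\ell}\tau^{2d}2^{-\tau+\tau/(20d)}\le Cm^{-d}.$$
Set $f_1=f_01_{\Omega^c}$ and
$$f=Z+(1-\Pi')f_1=f_1+\Pi'(Z-f_0)+\Pi'(f_01_\Omega).$$
By (2), $\Pi'$ has norm at most $Cm^{d-1}$ on $L^1$. The second expression for $f$ therefore gives $E\|f\|_1\le C/\beta$. Every box $R$ of level $m+\ell$ satisfies $\int_R|f_1|\le\theta/\beta$. By (3) and the support property preceding it,
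$$\|Z-f\|_{\mathcal F}=\sup_x|\langle f_1,e_{x,m+\ell}\rangle|\le Cm^{2d-2}\theta/\beta\le C2^{-m/2}.$$
Replacing $f$ by $\bar f$ preserves both bounds. □

**The case $d=2$, $r=1$.** Here $h_m2^{m/2}=\delta_m$. We use Riesz products, as in Halász [10], with an additional device for the large Gaussian coefficients.

Fix $l\le m-2$. *Layer* $a\in[0,l]$ consists of the boxes $R$ of shape $(a,l-a)$, and $\chi_R$ denotes the tensor Haar function on $R$ with values $\pm1$. A *window* is an interval of layers. A function $G$ *lives on* a window if $\nabla_jG=0$ unless both $j_1-1$ and $l+1-j_2$ lie in that window.

Suppose $G_1,G_2,\ldots\ge-1$ live on disjoint windows, listed in increasing order. Expand
$$\Psi=\prod_i(1+G_i)=1+\sum_iG_i+\sum_{i<i'}G_{ii'},\qquad G_{ii'}=G_iG_{i'}\prod_{i<v<i'}(1+G_v).\tag{17}$$
In $G_{ii'}$, the factors preceding $G_{i'}$ are constant on the $x_1$-intervals over which $G_{i'}$ averages to zero. The symmetric statement holds for $G_i$ and $x_2$. Hence $\nabla_jG_{ii'}=0$ unless $j_1-1$ lies in window $i'$ and $l+1-j_2$ in window $i$.

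It follows that each $j$ arises from at most one pair $i<i'$, and that $|j|-l-2$ is then at least the distance between the two windows. Also $\|\Psi\|_1=\int\Psi=1$.

(a) *Bounded coefficients.* Put $\|f\|_\diamond=\max_j2^{-|j|/2}\|\nabla_jf\|_\infty$. We claim that
$$\mathcal K(f)\le C\delta_m\|f\|_\diamond,\qquad f\in H.\tag{18}$$
Let $\Theta$ be the supremum of $\mathcal K(f)$ over $\|f\|_\diamond\le1$, and fix such an $f$. Since $\|\nabla_j1_{[0,x]}\|_1\le2^{-|j|}$,
$$\Big\|\sum_{|j|\ge m'}\nabla_jf\Big\|_{\mathcal F}\le\sum_{|j|\ge m}2^{-|j|/2}\le C\delta_m\qquad(m'\ge m).\tag{19}$$
The components of $f$ with $j_1j_2=0$ have total $L^1$-norm at most $C2^{m/2}$.

For each $l\le m-2$, form the product $\Psi_l$ in (17) from the single layers
$$G_a=\gamma2^{-(l+2)/2}\nabla_{(a+1,l+1-a)}f,\qquad\gamma=1/10.$$
The sum $\sum_l\gamma^{-1}2^{(l+2)/2}(\Psi_l-1)$ has $L^1$-norm at most $C2^{m/2}$. It reproduces the remaining components of $\Pi f$, up to an error whose $\|\cdot\|_\diamond$-norm is at most
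$$\sum_{s\ge1}\gamma(1+\gamma)^{s-1}2^{-s/2}<\tfrac12.\tag{20}$$
Hence $\Theta\le C\delta_m+\Theta/2$, which proves (18).

(b) *Sparse coefficients.* Fix $l$ and an integer $B\ge48$. Block $u$ consists of the layers in $[uB,(u+1)B)$. Call it *inner* if the window $[(u-1)B,(u+2)B]$ lies in $[0,l]$. A *$B$-group* consists of those boxes of block $u$ that lie in one dyadic box of shape
$$\big(((u-1)B)_+,\ (l-(u+2)B)_+\big).$$
A $B$-group has at most $2^{4B}$ members, and every $2B$-group is a union of $B$-groups.

Suppose that coefficients $\alpha_R$ vanish outside the inner blocks and that $\sum|\alpha_R|\le2^{B/8}$ on each $B$-group. We show that
$$\sum\alpha_R\chi_R=f+\rho,\qquad\|f\|_1\le C,\qquad\|\nabla_j\rho\|_\infty\le C2^{(|j|-l)/3}1_{\{|j|\ge l\}},\tag{21}$$
with $f,\rho\in H$. It suffices to treat one residue class of $u$ modulo 4.

Let $F_u=\sum\alpha_R\chi_R$ and $S_u=\sum|\alpha_R|1_R$, both summed over block $u$, and define
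$$G_u^\pm=\big((1-A_{(u-1)B})\otimes(1-A_{l-(u+2)B})\big)S_u\pm F_u .$$
We have $|F_u|\le S_u\le2^{B/8}$, and each average of $S_u$ occurring here is at most $2^{B/8-B}$. So $G_u^\pm\ge-1$ and $1+|G^\pm_u|\le2^{B/6}$. Moreover $G_u^\pm$ lives on the window of block $u$.

Form the products $\Psi^\pm$ and take $f=(\Psi^+-\Psi^-)/2$. Its linear term in (17) is $\sum F_u$. Windows $i<i'$ are at distance at least $B(i'-i)$, while
$$\|G^\pm_{ii'}\|_\infty\le2^{B(i'-i+1)/6}\le2^{B(i'-i)/3}.$$
This proves (21).

(c) *Gaussian coefficients.* Let $g_R$ be independent standard normal variables indexed by the boxes of level $l$, and put $B_i=2^iB_0$. We remove the coefficients in stages. At stage 0, remove those with $|g_R|\le\lambda_0$. At stage $i\ge1$, remove all remaining coefficients from every $B_i$-group in which their absolute sum is at most $2^{B_i/16}$. Every coefficient is eventually removed.

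Let $T_i$ be the absolute sum left in a given $B_i$-group after stage $i$, where groups at stage 0 are taken to be singletons. If $B_0$ and then $\lambda_0$ are large enough, then
$$E\exp(2^{-i}T_i)\le1+2^{-4B_{i+1}}.\tag{22}$$
For $i=0$ this holds by the choice of $\lambda_0$. Assume it for $i-1$. By independence, the sum $Y$ present in a $B_i$-group before stage $i$ satisfies $E\exp(2^{1-i}Y)\le e$. Therefore
$$E\exp(2^{-i}T_i)-1\le E\exp(2^{-i}Y)1_{\{Y>2^{B_i/16}\}}\le\exp(1-2^{-i}2^{B_i/16}),$$
which gives (22).

By (22), a coefficient entering stage $i\ge1$ has expected modulus at most $2^{-3B_i}$, removed coefficients being counted as zero. At most $3B_i$ layers lie outside the inner blocks. The terms removed from these layers thus have expected $L^1$-norm at most $3B_i2^{-3B_i}$. The coefficients removed from inner blocks satisfy the hypothesis of (b) after multiplication by $2^{B_i/16}$.

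Sum over $i$ and put the stage 0 terms into the remainder. We obtain $\sum g_R\chi_R=f_l+\rho_l$, where $E\|f_l\|_1\le C$ and $\rho_l$ obeys the bound in (21).

The components of $Z$ with $j_1j_2=0$ have expected $L^1$-norm at most $C2^{m/2}$. The rest of $Z$ is $\sum_{l\le m-2}2^{l/2}(f_l+\rho_l)$, and
$$E\Big\|\sum_l2^{l/2}f_l\Big\|_1\le C2^{m/2},\qquad\Big\|\sum_l2^{l/2}\rho_l\Big\|_\diamond\le C\sum_{s\ge0}2^{-s/6}.$$
Together with (18), this completes the proof of Lemma 1. □

### 5.4 The remaining cases of Lemma 2

**The case $d=1$, $r=\infty$.** Take at least $\eta^{-2}$ disjoint intervals of length $\eta/M_0$. On the event in question, the increment of $W+G$ over each is at most $(2B+1)\eta$ in modulus. This bound equals $(2B+1)\sqrt{c_0\log(1/\eta)}$ standard deviations. For small $c_0$, the probability is therefore at most $(1-\eta)^{\eta^{-2}}\le\eta^2$.

**The case $d=1$, $r<\infty$.** It suffices to treat $r=1$. Let $Y$ be the sum of the absolute increments of $W+G$ over $s=\lfloor c_1\eta^{-2}\rfloor$ equal intervals. The event implies $Y\le2B\eta s+c_0/\eta\le\sqrt s/2$, if $c_1$ and then $c_0$ are small. For $G=0$ we have $EY=\sqrt{2s/\pi}$. Anderson's inequality and Gaussian concentration bound the probability by $e^{-cs}$.

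**The case $d\ge2$, $r=1$.** We construct below a finite set $\mathcal T\subset H$ such that
$$\max_{\mathcal T}\|\varphi\|_1\le\frac{Cm^{d-1}}{\delta_m},\qquad\max_{\mathcal T}\|I^*\varphi\|_\infty\le C\delta_m,\qquad E\max_{\mathcal T}|\langle W,\varphi\rangle|\ge2c_1m^{d-1}.\tag{23}$$
Given such a set, choose $m$ with $B'\eta\le\delta_m\le2B'\eta$, so that $m\asymp\log(1/\eta)$. On the event in the lemma,
$$\max_{\mathcal T}|\langle W+G,\varphi\rangle|\le CB\eta\,m^{d-1}/\delta_m+CM_0\delta_m\le c_1m^{d-1},$$
if $B'$ is large and then $c_0$ is small. Each $\langle W,\varphi\rangle$ has variance $\|I^*\varphi\|_2^2\le C\delta_m^2$. Anderson's inequality and Gaussian concentration bound the probability by $\exp(-c\delta_m^{-2})\le\eta^2$.

For $d=2$, let $\mathcal T$ consist of the functions $2^{m/2}(\Psi-1)$, where $\Psi$ is the product (17) with $l=m-2$ and $G_a=\gamma\sum\pm\chi_R$. Here the sum runs over layer $a$, $\gamma=1/10$, and all choices of signs are allowed. The first bound in (23) is clear. The second follows from (19), since $\mathcal T$ is invariant under $x\mapsto\mathbf 1-x$.

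For the third, note that $E\|\nabla_jW\|_1=c_22^{-|j|/2}$ when $j_1,j_2\ge1$. Choose the signs to be those of $\langle W,\chi_R\rangle$. The linear terms of (17) then contribute $\gamma c_2(m-1)$ in expectation. By (20), the other terms contribute at most half as much in modulus.

For $d\ge3$ we use the localized Walsh functions of [24]. To a dyadic interval $J$ of depth divisible by 3, attach the sum of the Haar functions on its four quarters, with signs $+,-,-,+$. Its primitive is supported in $J$, is affine on each eighth of $J$, and is orthogonal to affine functions. Hence these functions are mutually orthogonal, and so are their primitives. Take those tensor products that lie in the range of some $\nabla_j$ with $|j|=3\lfloor m/3\rfloor$. They span a space $V_0\subset V\cap\ker\Pi_{m-3}$, of dimension $N_0\asymp N$, on which $\|Iz\|_2\asymp2^{-m}\|z\|_2$.

Let $\zeta$ be the projection of $Z$ on $V_0$. By Lemma 4 and Jensen's inequality, the seminorm
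$$z\mapsto\min_{f\in H}\big\{2^{m/2}\|z-f\|_{\mathcal F}+\sqrt{m/N}\,\|f\|_1\big\}$$
has bounded expectation at $\zeta$. Together with (4), this yields a set of Gaussian measure at least $1/2$ in $V_0$ whose points $z$ admit $f_z\in H$ with
$$\|f_z\|_1\le C\sqrt{N/m},\qquad\|z-f_z\|_{\mathcal F}\le C2^{-m/2},\qquad\|f_z\|_{\mathcal F}\le C\delta_m.$$
A ball of radius $\sqrt{N_0}/2$ has Gaussian measure at most $e^{-cN}$. The set therefore contains $e^{c'N}$ points at mutual distance at least $\sqrt{N_0}/2$. Since $2^{-m/2}=o(2^{-m}\sqrt N)$, the corresponding functions $If_z$ are $c2^{-m}\sqrt N$-separated in $L^2$.

Let $\mathcal T$ consist of the reflections $\varphi=f_z(\mathbf 1-\cdot)$, for which $I^*\varphi=(If_z)(\mathbf 1-\cdot)$. The first two bounds in (23) hold by construction. Sudakov's inequality gives
$$E\max_{\mathcal T}|\langle W,\varphi\rangle|\ge c2^{-m}N\asymp m^{d-1}.$$
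This completes the proof of Lemma 2. □
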